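# A Short Proof of Tuyen's Convergence Theorems for the Regularization Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an $m$-accretive operator with a zero in a uniformly smooth Banach space whose normalized duality mapping is weakly sequentially continuous. We give a short, self-contained proof of Tuyen's theorems on the strong convergence of the iteration $x_{n+1}=(I+r_nA)^{-1}(t_nu+(1-t_n)x_n)$, where $0<t_n<1$. The proof needs only $\sum t_n=\infty$, $\inf r_n>0$ and $t_n/r_n\to0$, which covers both of Tuyen's sets of conditions. Combined with a theorem of Reich, it also applies without the weak continuity assumption.

**AMS Subject Classification:** 47H06; 47H09; 47J25.

**Keywords:** Accretive operator, proximal point algorithm, regularization, sunny nonexpansive retraction, strong convergence.

## 1 Introduction

Let $E$ be a real Banach space and let $A$ be an $m$-accretive operator in $E$ whose zero set $S=A^{-1}(0)$ is nonempty. The classical way to approximate a point of $S$ is the proximal point algorithm
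$$x_{n+1}=J_{r_n}(x_n),\qquad J_r=(I+rA)^{-1}. \tag{1.1}$$
In Hilbert spaces, Rockafellar [12] proved its weak convergence when $\inf r_n>0$, and Güler [4] showed that strong convergence can fail.

Kamimura and Takahashi [5] and Xu [17] obtained strong convergence for $r_n\to\infty$ by averaging each step with a fixed vector. Banach space versions appear in [3, 6, 19]. Xu [18] and Song and Yang [14] studied the regularized form
$$x_{n+1}=J_{r_n}\big(t_nu+(1-t_n)x_n\big),\qquad t_n\in(0,1),\ r_n>0. \tag{1.2}$$

In 2012, Tuyen [16, Theorems 3.1 and 3.4] considered (1.2) in a uniformly smooth space with a weakly sequentially continuous normalized duality mapping. Tuyen proved that $x_n\to Q_Su$, where $Q_S$ is the sunny nonexpansive retraction onto $S$, provided that $t_n\to0$, $\sum t_n=\infty$, and one of the following holds:

- **(C1)** $r_n\to\infty$;
- **(C2)** $\inf r_n>0$, $\sum|t_{n+1}-t_n|<\infty$ and $\sum|1-r_n/r_{n+1}|<\infty$.

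The proof under (C1) follows the standard scheme of [17], which is laid out in [8, Section 2]. It uses demiclosedness of $A$, the variational characterization of $Q_S$, a smoothness inequality for the squared norm, and Xu's lemma on recursive inequalities. Under (C2) it adds an estimate of successive differences and a second application of that lemma.

The two summability conditions in (C2) were later removed by Tian and Song [15] in Hilbert spaces, and by Aoyama and Toyoda [1] in uniformly convex spaces with a smoothness assumption on the norm. The proof in [1] adds strongly nonexpansive sequences and Maingé's subsequence lemma [7] to the standard scheme; see also Sipoş [13]. It requires uniform convexity, which Tuyen does not assume.

In this paper we prove both of Tuyen's theorems directly from the definitions, by means of two simplifications.

First, a single consequence of accretivity, inequality (3.3), gives both boundedness and convergence. No smoothness inequality or auxiliary lemma on real sequences is needed. As a result, under (C1) the condition $t_n\to0$ disappears, and uniform smoothness can be weakened to smoothness and reflexivity (Theorem 3.1). We keep the classical weak compactness step, and our last step is a bare form of the $\varepsilon$-argument behind Xu's lemma. The gain under (C1) is therefore the removal of machinery, not a new mechanism.

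Second, for step sizes that are only bounded below, we show that
$$\Big\|\frac{x_{n-1}-x_n}{r_{n-1}}+\delta x_n\Big\|,\qquad \delta>0\ \text{small},$$
eventually drops by a fixed amount at every step until it is small. This one-step estimate replaces the summability conditions of [16] and the tools of [1] (Theorem 3.3). It refines the familiar monotonicity of the residuals of (1.1), for which see Brézis and Lions [2]. For (1.1) with a constant step, the residuals tend to zero in every Banach space by a result of Reich and Shafrir [11]. To our knowledge, the estimate used here is new.

## 2 Preliminaries

Throughout, $E$ is a real smooth Banach space and $j:E\to E^*$ is its normalized duality mapping. Thus $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$, $j(\lambda x)=\lambda j(x)$ for real $\lambda$, and $j$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. We call $j$ *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $j(x_n)\overset{*}{\rightharpoonup}j(x)$. For real $\alpha$ we write $\alpha^+=\max\{\alpha,0\}$.

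The space $E$ is *uniformly smooth* if $\rho_E(\tau)/\tau\to0$ as $\tau\to0$, where
$$\rho_E(\tau)=\sup\big\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=\tau\big\}.$$
Such a space is smooth and reflexive. If $v\ne0$ and $f=j(v)/\|v\|$, then $\|v-h\|\ge\|v\|-\langle h,f\rangle$, so the definition of $\rho_E$ gives
$$\|v+h\|\le\langle v+h,f\rangle+2\|v\|\,\rho_E(\|h\|/\|v\|). \tag{2.1}$$
In a uniformly smooth space, the last term is $o(\|h\|)$ as $h\to0$, uniformly for $\|v\|$ bounded away from zero. Inequality (2.1) is not needed for Theorem 3.1.

An operator $A:D(A)\subseteq E\to2^E$ is *accretive* if
$$\langle a-b,j(x-y)\rangle\ge0\qquad\text{for all } a\in A(x),\ b\in A(y).$$
It is *$m$-accretive* if, in addition, $I+rA$ is onto for every $r>0$. The resolvents $J_r$ are then single valued, nonexpansive and defined on all of $E$.

A *sunny nonexpansive retraction* of $E$ onto $S$ is a nonexpansive map $Q_S:E\to S$ that fixes each point of $S$ and satisfies
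$$Q_S\big(Q_Su+s(u-Q_Su)\big)=Q_Su\qquad(u\in E,\ s>0).$$
Its existence under the hypotheses of Theorems 3.1 and 3.3 is classical (see [9]), and we include a proof in Remark 3.2. The following result is used only in Corollary 3.6.

**Proposition 2.1** (Reich [10]). *Let $E$ be uniformly smooth and let $A$ be $m$-accretive with $S=A^{-1}(0)\neq\emptyset$. Then there is a sunny nonexpansive retraction $Q_S$ of $E$ onto $S$, and $J_\lambda u\to Q_Su$ as $\lambda\to\infty$ for every $u\in E$.*

## 3 Main results

Let $A$ be $m$-accretive with $S=A^{-1}(0)\ne\emptyset$. Fix $u,x_0\in E$, $\{t_n\}\subset(0,1)$ and $\{r_n\}\subset(0,\infty)$. We write algorithm (1.2) as
$$x_{n+1}+r_na_{n+1}=t_nu+(1-t_n)x_n,\qquad a_{n+1}\in A(x_{n+1}),\quad n\ge0. \tag{3.1}$$

**Theorem 3.1.** *Let $E$ be a reflexive smooth Banach space whose normalized duality mapping is weakly sequentially continuous, and let $A$ be $m$-accretive with $S\ne\emptyset$. If*

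i) $\sum_{n=0}^\infty t_n=\infty$;

ii) $\lim_{n\to\infty}r_n=\infty$,

*then the sequence $\{x_n\}$ defined by (3.1) converges strongly to $Q_Su$.*

*Proof.* Move the origin to $Q_Su$. Then
$$0\in A(0),\qquad Q_S(su)=0\quad\text{for all } s>0. \tag{3.2}$$
Accretivity gives $\langle a_{n+1},j(x_{n+1})\rangle\ge0$, so applying $j(x_{n+1})$ to (3.1) yields
$$\|x_{n+1}\|^2\le t_n\langle u,j(x_{n+1})\rangle+(1-t_n)\|x_n\|\,\|x_{n+1}\|. \tag{3.3}$$
In particular, $\|x_{n+1}\|\le\max\{\|u\|,\|x_n\|\}$. Hence $\{x_n\}$ is bounded, and $a_n\to0$ by (3.1) and ii).

Fix $\varepsilon>0$. We claim that
$$\langle u,j(x_n)\rangle\le\varepsilon^2\qquad\text{for all large } n. \tag{3.4}$$
Otherwise some subsequence $x_{n_k}$ converges weakly to a point $p$ with $\langle u,j(p)\rangle\geq\varepsilon^2$. By $m$-accretivity, $p=z+b$ for some $z\in D(A)$ and $b\in A(z)$. Then
$$0\le\langle a_{n_k}-b,\,j(x_{n_k}-z)\rangle\longrightarrow-\|b\|^2, \tag{3.5}$$
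so $b=0$ and $p\in S$. By (3.2),
$$\|p\|=\|Q_Sp-Q_S(su)\|\le\|p-su\|\qquad\text{for all } s>0.$$
This is impossible, since $\frac12\|p-su\|^2$ has derivative $-\langle u,j(p)\rangle<0$ at $s=0$. Thus (3.4) holds.

For large $n$, either $\|x_{n+1}\|\le\varepsilon$, or dividing (3.3) by $\|x_{n+1}\|$ and using (3.4) gives $\|x_{n+1}\|\le t_n\varepsilon+(1-t_n)\|x_n\|$. In both cases
$$(\|x_{n+1}\|-\varepsilon)^+\le(1-t_n)(\|x_n\|-\varepsilon)^+.$$
By i), $\prod_{n\ge N}(1-t_n)=0$ for every $N$. Therefore $\limsup\|x_n\|\le\varepsilon$, and since $\varepsilon$ is arbitrary, $x_n\to0$. $\square$

**Remark 3.2.** Theorem 3.1 contains [16, Theorem 3.1]. The existence of $Q_S$, which is presupposed there, also needs no outside result. We recall the classical argument (cf. [9]).

Put $z_k=J_ku$, so that $(u-z_k)/k\in A(z_k)$. For $p\in S$, accretivity gives
$$\langle u-z_k,j(z_k-p)\rangle\ge0,\quad\text{that is,}\quad\|z_k-p\|^2\le\langle u-p,j(z_k-p)\rangle.$$
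So $\{z_k\}$ is bounded, and the computation (3.5) shows that a subsequence converges weakly to some $q\in S$. Taking $p=q$ shows that this subsequence converges strongly. In the limit,
$$\langle u-q,j(q-p)\rangle\ge0\qquad\text{for all } p\in S. \tag{3.6}$$
If $q'\in S$ satisfies (3.6) for $u'$, adding the two inequalities gives $\|q-q'\|\le\|u-u'\|$. Hence (3.6) defines a nonexpansive map $u\mapsto q$. This map fixes $S$ pointwise. It is sunny because (3.6) is unchanged when $u$ is replaced by $q+s(u-q)$ with $s>0$.

We now allow the step sizes to stay bounded or to oscillate.

**Theorem 3.3.** *Let $E$ be a uniformly smooth Banach space whose normalized duality mapping is weakly sequentially continuous, and let $A$ be $m$-accretive with $S\ne\emptyset$. If*

i) $\sum_{n=0}^\infty t_n=\infty$;

ii) $\inf_nr_n=r>0$ *and* $\lim_{n\to\infty}t_n/r_n=0$,

*then the sequence $\{x_n\}$ defined by (3.1) converges strongly to $Q_Su$.*

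*Proof.* The proof of Theorem 3.1 shows that $\|x_n\|\le M$ for some $M>0$. It uses $r_n\to\infty$ only to obtain $a_n\to0$, so this is all we have to prove. Put $v_{n+1}=(x_n-x_{n+1})/r_n$. By (3.1) and ii),
$$a_{n+1}-v_{n+1}=\frac{t_n}{r_n}(u-x_n)\longrightarrow0,$$
and it suffices to show that $v_n\to0$.

Fix $\varepsilon>0$. By (2.1) and uniform smoothness, there is $\delta\in(0,\varepsilon/M]$ such that, with $c=\delta r\varepsilon/3$,
$$\|v+\delta x\|\le\Big\langle v+\delta x,\frac{j(v)}{\|v\|}\Big\rangle+c\qquad\text{whenever }\|v\|\ge\varepsilon,\ \|x\|\le M. \tag{3.7}$$
Set $s_n=\|v_n+\delta x_n\|$, which differs from $\|v_n\|$ by at most $\varepsilon$. Let $n$ be so large that $\|a_k-v_k\|\le c/2$ for all $k\ge n$.

If $\|v_{n+1}\|<\varepsilon$, then $s_{n+1}\le2\varepsilon$. Otherwise let $f=j(v_{n+1})/\|v_{n+1}\|$. This functional has norm one and is a positive multiple of $j(x_n-x_{n+1})$, so $\langle a_n-a_{n+1},f\rangle\ge0$ by accretivity. Consequently
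$$\langle v_n-v_{n+1},f\rangle\ge-c,\qquad\delta\langle x_n-x_{n+1},f\rangle=\delta r_n\|v_{n+1}\|\ge3c.$$
Adding these inequalities and using (3.7), we get
$$s_n\ge\langle v_n+\delta x_n,f\rangle\ge\langle v_{n+1}+\delta x_{n+1},f\rangle+2c\ge s_{n+1}+c.$$

Thus $s_{n+1}\le\max\{2\varepsilon,\,s_n-c\}$ for all large $n$. It follows that eventually $s_n\le2\varepsilon$, and hence $\|v_n\|\le3\varepsilon$. $\square$

**Remark 3.4.** Theorem 3.3 contains both [16, Theorem 3.1] and [16, Theorem 3.4]. It also covers $t_n=1/(n+2)$, $r_n=2+(-1)^n$, for which (C1) and (C2) fail.

Given $\inf r_n=r>0$, its other two conditions on the parameters are necessary, already for $E=\mathbb R$. For $A=0$, $u=0$ and $x_0=1$, we have $x_{n+1}=\prod_{k\le n}(1-t_k)$, which tends to $0$ only if $\sum t_n=\infty$. For $A=I$ and $u=x_0=1$, we have
$$x_{n+1}\ge\frac{t_n}{1+r_n}\ge\frac{r}{1+r}\cdot\frac{t_n}{r_n},$$
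so $x_n\to0$ forces $t_n/r_n\to0$.

The stability results [16, Theorems 3.6 and 3.7] now follow in a single statement, by the comparison argument of that paper. Let $A^n$ be $m$-accretive operators with $D(A^n)=D(A)$ such that
$$\mathcal H\big(A^n(x),A(x)\big)\le g(\|x\|)\,h_n\qquad(x\in D(A)). \tag{3.8}$$
Here $\mathcal H$ is the Hausdorff distance, $h_n>0$, and $g\geq0$ is bounded on bounded sets. Starting from any $z_0\in E$, define
$$z_{n+1}=(I+r_nA^n)^{-1}\big(t_nu+(1-t_n)z_n\big). \tag{3.9}$$

**Theorem 3.5.** *Assume the hypotheses of Theorem 3.1 or of Theorem 3.3. If (3.8) holds and $\sum r_nh_n<\infty$, then the sequence $\{z_n\}$ defined by (3.9) converges strongly to $Q_Su$.*

*Proof.* Let $\{x_n\}$ be given by (3.1), and fix $G>\sup_ng(\|x_n\|)$. By (3.8) there is $b_{n+1}\in A^n(x_{n+1})$ with $\|b_{n+1}-a_{n+1}\|\le Gh_n$. Then
$$x_{n+1}=(I+r_nA^n)^{-1}\big(t_nu+(1-t_n)x_n+r_n(b_{n+1}-a_{n+1})\big).$$
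Since resolvents are nonexpansive, $d_n=\|z_n-x_n\|$ satisfies $d_{n+1}\le(1-t_n)d_n+Gr_nh_n$. Therefore, for $n\ge m$,
$$d_{n+1}\le d_m\prod_{k=m}^n(1-t_k)+G\sum_{k\ge m}r_kh_k.$$
Letting $n\to\infty$ and then $m\to\infty$ gives $d_n\to0$. Since $x_n\to Q_Su$, the result follows. $\square$

Finally, if one is willing to quote Proposition 2.1, weak continuity can be dispensed with by the usual comparison with the resolvent path (cf. [6]).

**Corollary 3.6.** *Let $E$ be any uniformly smooth Banach space and let $A$ be $m$-accretive with $S\ne\emptyset$. If $\sum t_n=\infty$, $\inf r_n>0$ and $t_n/r_n\to0$, then the sequence (3.1) converges strongly to $Q_Su$. So does the sequence (3.9), provided that (3.8) holds and $\sum r_nh_n<\infty$.*

*Proof.* Proposition 2.1 provides $Q_S$, and we again take $Q_Su=0$. In the preceding proofs, weak continuity was used only for (3.4). In particular, $\{x_n\}$ is still bounded and $a_n\to0$.

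Put $w_\lambda=J_\lambda u$. Since $(u-w_\lambda)/\lambda\in A(w_\lambda)$, accretivity gives, for each fixed $\lambda>0$,
$$\langle u-w_\lambda,j(x_n-w_\lambda)\rangle\le\lambda\|a_n\|\,\|x_n-w_\lambda\|\longrightarrow0\qquad(n\to\infty).$$
By Proposition 2.1, $w_\lambda\to0$ as $\lambda\to\infty$. In a uniformly smooth space, $j$ is uniformly continuous on bounded sets, so the left-hand side tends to $\langle u,j(x_n)\rangle$ as $\lambda\to\infty$, uniformly in $n$. Hence $\limsup\langle u,j(x_n)\rangle\le0$, which gives (3.4). $\square$

## References

[1] K. Aoyama and M. Toyoda, Approximation of zeros of accretive operators in a Banach space, *Israel J. Math.* **220** (2017), 803–816.

[2] H. Brézis and P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.* **29** (1978), 329–345.

[3] T. Domínguez Benavides, G. López Acedo and H.-K. Xu, Iterative solutions for zeros of accretive operators, *Math. Nachr.* **248–249** (2003), 62–71.

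[4] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.* **29** (1991), 403–419.

[5] S. Kamimura and W. Takahashi, Approximating solutions of maximal monotone operators in Hilbert spaces, *J. Approx. Theory* **106** (2000), 226–240.

[6] S. Kamimura and W. Takahashi, Weak and strong convergence of solutions to accretive operator inclusions and applications, *Set-Valued Anal.* **8** (2000), 361–374.

[7] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.* **16** (2008), 899–912.

[8] P. Pinto, A rate of metastability for the Halpern type proximal point algorithm, arXiv:1912.12468.

[9] S. Reich, Approximating zeros of accretive operators, *Proc. Amer. Math. Soc.* **51** (1975), 381–384.

[10] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.* **75** (1980), 287–292.

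[11] S. Reich and I. Shafrir, The asymptotic behavior of firmly nonexpansive mappings, *Proc. Amer. Math. Soc.* **101** (1987), 246–250.

[12] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* **14** (1976), 877–898.

[13] A. Sipoş, Abstract strongly convergent variants of the proximal point algorithm, arXiv:2108.13994.

[14] Y. Song and C. Yang, A note on a paper "A regularization method for the proximal point algorithm", *J. Global Optim.* **43** (2009), 171–174.

[15] C. Tian and Y. Song, Strong convergence of a regularization method for Rockafellar's proximal point algorithm, *J. Global Optim.* **55** (2013), 831–837.

[16] T. M. Tuyen, A regularization proximal point algorithm for zeros of accretive operators in Banach spaces, *Afr. Diaspora J. Math.* **13** (2012), no. 2, 62–73.

[17] H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* **66** (2002), 240–256.

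[18] H.-K. Xu, A regularization method for the proximal point algorithm, *J. Global Optim.* **36** (2006), 115–125.

[19] H.-K. Xu, Strong convergence of an iterative method for nonexpansive and accretive operators, *J. Math. Anal. Appl.* **314** (2006), 631–643.
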